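# How Far Box-Constrained ℓ₁ Smoothing Certificates Can Be Improved at a Fixed Information Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

On the image domain $[0,1]^d$, smoothing with uniform noise certifies larger $\ell_1$-radii than on $\mathbb R^d$. We ask how much more any smoothing scheme can certify, additive or not and with arbitrary dependence between pixels, if it retains as much information about the image. We consider certificates that use only the top-class probability $p$. Information is measured on images with i.i.d., finitely valued pixels, in the limit of high dimension and then strong noise. In this setting we determine the optimal radius up to a universal constant for every $p$ and every pixel distribution. We find the exact constant as $p\to1/2$, and for every fixed $p$ in the limit of sparse images. In both limits the optimum is attained by randomly shrinking each pixel towards the median, which gains a factor of up to two over uniform noise. As $p\to1$, the possible gain is unbounded.

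## 1. Introduction

Randomized smoothing makes a classifier provably robust by evaluating it on a noisy copy of its input (Cohen et al., 2019). For the $\ell_1$-threat model the standard noise is uniform on $[-\lambda,\lambda]^d$ (Lee et al., 2019; Yang et al., 2020). Voráček & Hein (2023) showed that on $[0,1]^d$ a top-class probability $p$ then certifies the radius

$$\frac{\ln(3/2-p)}{\ln(1-\frac1{2\lambda})}\sim2\lambda\ln\frac1{3/2-p}\qquad(\lambda\to\infty).\tag{1}$$

Three lines of work bear on whether (1) can be improved.

- One can collect more statistics of the base classifier (Mohapatra et al., 2020; Li et al., 2022). We keep to certificates based on $p$.
- One can change the noise. Yang et al. (2020) argue from infinitesimal perturbations that cubes are the best level sets of an additive $\ell_1$ noise. Their lower bounds, and those of Blum et al. (2020) and Kumar et al. (2020), concern the magnitude of additive noise. They do not cover non-additive schemes such as the splitting noise of Levine & Feizi (2021).
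- Hypercube isoperimetry limits the stability of any informative function of uniform bits (Bogdanov & Mossel, 2011; Kirshner & Samorodnitsky, 2019; Rashtchian & Raynaud, 2019). This is the closest work we know that allows arbitrary maps. It concerns fair two-valued pixels, which turn out to be the only case where uniform noise is optimal as $p\to1/2$.

We allow every way of randomizing an image.

**Definition 1.1.** A *scheme* $K$ assigns to each $x\in[0,1]^d$ a probability measure $K_x$ on some measurable space. A base classifier $f$ with values in $[0,1]$ is smoothed to $h(x)=\int f\,dK_x$. The *radius* $R_K(p)$ is the supremum of all $r$ such that $h(x)\ge p$ implies $h(y)\ge1/2$, for every $f$ and all $x,y\in[0,1]^d$ with $\|x-y\|_1\le r$.

A scheme that ignores its input has infinite radius, so schemes must be compared at equal strength. Noise variance has no meaning for a general scheme. We therefore fix the information retained per pixel.

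**Contributions:** Let $\mathcal E(\pi,p)$ be the best limiting product of radius and information rate when the pixels are i.i.d. with a finitely supported law $\pi$ (Definition 2.1). For every $\varepsilon>0$ we prove

$$\max\Big\{\ln(2p)A,\ \tfrac12\Phi^{-1}(p)^2B\Big\}\le\mathcal E(\pi,p)\le(1+\varepsilon)\ln(2p)A+C_\varepsilon\Phi^{-1}(p)^2B.\tag{2}$$

Here $A$ and $B$ are explicit integrals of $\pi$, and $C_\varepsilon$ depends only on $\varepsilon$. The lower bound comes from two simple noises. For the upper bound we reduce arbitrary schemes to mixtures of pixelwise ones, and then build attacks from entropy inequalities on the unit interval.

### 1.1. Notation

Throughout, $p\in(1/2,1)$, $\bar p=1-p$, $m=2p-1$ and $z=\Phi^{-1}(p)$, where $\Phi$ is the standard normal distribution function. The law $\pi$ has distribution function $F$ and a finite support $\mathcal A\subset[0,1]$ with at least two *levels*. Put $\eta(s)=s\ln(1/s)$ and

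$$H(s)=\eta(s)+\eta(1-s),\qquad\varphi(s)=\max\{\eta(s),\eta(1-s)\}=\eta(\min\{s,1-s\}),$$

$$A=\int_0^1\varphi(F(s))\,ds,\qquad B=\int_0^1F(s)(1-F(s))\,ds,\qquad I=\int_0^1H(F(s))\,ds.$$

For $g\ge0$ let $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\,\ln\mathbb Eg$. The expectation is under $\pi$ for functions of a pixel value, and under Lebesgue measure in Appendix A.2. This functional is nonnegative, convex and 1-homogeneous.

## 2. Randomized Smoothing

### 2.1. Radius and Information

**Definition 2.1.** Let $X\sim\pi^d$, $Z\sim K_X$ and $\bar K=\mathbb EK_X$. A sequence of schemes, one for each $d$, has *rate at least $\rho$* if

$$\mathbb P\Big(\ln\frac{dK_X}{d\bar K}(Z)<\rho'd\Big)\to0\qquad\text{for every }\rho'<\rho.$$

Let $R^*(\rho)$ be the supremum of $\limsup_dR_K(p)$ over such sequences. Define

$$\mathcal E(\pi,p)=\limsup_{\rho\to0}\rho R^*(\rho).$$

This is the usual rate of channel coding (Verdú & Han, 1994). It says that a base classifier can tell $e^{\rho'd}$ random images apart from one noisy sample. If the pixels are randomized independently with density $w(\omega\mid x_i)$, the law of large numbers shows that the rate is the mutual information

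$$\int\mathrm{Ent}\big(w(\omega\mid\cdot)\big)\,d\omega.\tag{3}$$

**Proposition 2.2.** *Uniform noise with $\lambda\ge1/2$ has rate $I/(2\lambda)$.*

*Proof.* For $s\in[0,1]$, the function $2\lambda w(\omega\mid\cdot)$ is the indicator of $[0,s]$ at $\omega=s-\lambda$, and of $[s,1]$ at $\omega=s+\lambda$. For all other $\omega$ it is constant. Apply (3). □

Hence the largest factor by which (1) can be improved at equal rate is

$$G(\pi,p)=\frac{\mathcal E(\pi,p)}{I\,\ln\frac1{3/2-p}}.$$

### 2.2. Smoothing with Shrinkage Noise

Splitting noise reveals on which side of a random threshold a pixel lies. The two answers cost the same amount of robustness, but the rarer one contributes more to (3). We therefore report only the rarer answer.

Let $\mu$ be a median of $\pi$, and let $E_i$ be independent exponential variables with mean $\tau$. *Shrinkage noise* outputs

$$Z_i=\mu+\operatorname{sign}(x_i-\mu)\,\big(|x_i-\mu|-E_i\big)_+.$$

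On binary data with $\mu=0$, this is equivalent to the deletion-only case of the sparsity-aware noise of Bojchevski et al. (2020).

**Proposition 2.3.** *Shrinkage noise has $R_K(p)\ge\tau\ln(2p)$ for all $d$ and $\tau$. Its rate is at least $(1-o(1))A/\tau$ as $\tau\to\infty$.*

*Proof.* Let $U_x$ be the disjoint union over $i$ of the segments between $\mu$ and $x_i$. Place a Poisson process of intensity $1/\tau$ on $U_x$. Then $Z_i$ is the point of the $i$-th segment farthest from $\mu$, or $\mu$ if there is none.

Put $s=|U_x\setminus U_y|/\tau$ and $s'=|U_y\setminus U_x|/\tau$, so that $s+s'=\|x-y\|_1/\tau$. Let $w$ be the mean of $f$ when the process is placed on $U_x\cap U_y$ only. Then

$$1-h(x)\ge e^{-s}(1-w),\qquad h(y)\ge e^{-s'}w.$$

If $h(x)\ge p$ and $s+s'\le\ln(2p)$, it follows that

$$h(y)\ge\frac{\zeta(1-\bar p\zeta)}{2p},\qquad\zeta=e^s\in[1,2p].$$

The right side is concave in $\zeta$. Its endpoint values are $1/2$ and $1-2p\bar p\ge1/2$. This proves the radius.

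At $\omega\ne\mu$ the density is $\tau^{-1}e^{-|x_i-\omega|/\tau}$ if $\omega$ lies between $\mu$ and $x_i$, and zero otherwise. For almost every $\omega$, the levels of the first kind have mass $\min\{F(\omega),1-F(\omega)\}$. These outputs contribute $(A+o(1))/\tau$ to (3). The atom at $\mu$ contributes a nonnegative amount. □

### 2.3. Smoothing with Brownian Noise

For large $p$ we add white noise to the thermometer encoding (Buckman et al., 2018) of each pixel. With independent Brownian motions $b_i$, *Brownian noise* outputs the paths

$$Z_i(s)=\min\{s,x_i\}+\sigma b_i(s),\qquad s\in[0,1].$$

The endpoints $Z_i(1)$ are ordinary Gaussian smoothing.

**Proposition 2.4.** *Brownian noise has $R_K(p)\ge\sigma^2z^2$. Its rate is $(1+o(1))B/(2\sigma^2)$ as $\sigma\to\infty$.*

*Proof.* The drifts $\mathbf 1_{[0,x_i]}$ and $\mathbf 1_{[0,y_i]}$ have squared $L^2$-distance $|x_i-y_i|$. By the Cameron–Martin formula, testing $K_x$ against $K_y$ is a Gaussian shift problem of size $\|x-y\|_1^{1/2}/\sigma$. As in Cohen et al. (2019), the Neyman–Pearson lemma gives $h(y)\ge\Phi(z-\|x-y\|_1^{1/2}/\sigma)$.

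On $\mathcal A$ the scheme is a finite-dimensional Gaussian channel whose input has total variance $B$. The derivative of its mutual information in $\sigma^{-2}$ at zero is half that variance (Guo et al., 2005). □

### 2.4. Limits for Arbitrary Schemes

For probability measures $P,Q$, and for $c>0$ and $\theta\in(0,1/2]$, define

$$O_c=\int\min(dP,c\,dQ),\qquad S_\theta=\int dP^{1-\theta}dQ^\theta,\qquad\Delta_m=\int\big(|dP-dQ|-m\,dP\big)_+.$$

See Dvijotham et al. (2020) for the use of such divergences in certification. Pointwise identities give

$$S_\theta=\theta(1-\theta)\int_0^\infty O_c\,\frac{dc}{c^{1+\theta}},\qquad\Delta_m=2-m-(1-m)O_{\frac1{1-m}}-(1+m)O_{\frac1{1+m}}.\tag{4}$$

We first record what a certificate implies about these quantities.

**Proposition 2.5.** *Suppose that $\int f\,dQ\ge p$ implies $\int f\,dP\ge1/2$ for all $f$ with values in $[0,1]$. Then*

$$\Delta_m\le m,\qquad S_{1/2}\ge\sqrt{2\bar p},\qquad S_\theta\ge e^{-(1-\theta)t_\theta},$$

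*where $t_\theta=\ln(2p)+2(\theta-\bar p)_+\ln(p/\bar p)$.*

*Proof.* The function $\beta\mapsto\inf\{\int f\,dP:\int f\,dQ\ge\beta\}$ is convex. A subgradient $c$ at $p$ satisfies

$$\int f\,dP\ge\tfrac12+c\Big(\int f\,dQ-p\Big)\qquad\text{for all }f.$$

The choices $f=0$ and $f=1$ give $1/c\in[2\bar p,2p]=[1-m,1+m]$. The indicator of $\{dP<c\,dQ\}$ gives $O_c\ge\frac12+c\bar p$. Therefore

$$\Delta_m\le\|P/c-Q\|_1=(1+c-2O_c)/c\le m.$$

Next, $S_\theta\ge c^{-\theta}O_c\ge c^{-\theta}(\frac12+c\bar p)$. For $\theta=1/2$ this is at least $\sqrt{2\bar p}$. In general, put $\zeta=2pc\in[1,p/\bar p]$. The bound equals

$$(2p)^{\theta-1}\zeta^{-\theta}(p+\bar p\zeta)\ge(2p)^{\theta-1}\zeta^{\bar p-\theta}\ge e^{-(1-\theta)t_\theta}.\qquad\square$$

The next step removes the dependence between pixels. Let $\mathcal G$ be the compact set of functions $g:\mathcal A\to[0,\infty)$ with $\mathbb E_\pi g=1$. A *pixel channel* is a probability measure $W$ on $\mathcal G$ with $\int g(a)\,W(dg)=1$ for every level $a$. On input $a$ it outputs a sample of $W_a(dg)=g(a)W(dg)$. Its mutual information is $\int\mathrm{Ent}\,dW$. For $u\in\mathcal A^n$ write $W_u=\bigotimes_jW_{u_j}$.

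**Theorem 2.6.** *Consider schemes of rate at least $\rho$ along an infinite set of dimensions. There are a subsequence and a random pixel channel $W$, with $\int\mathrm{Ent}\,dW\ge\rho$ almost surely, such that for all $n$, all $u,v\in\mathcal A^n$ and all $c>0$,*

$$\limsup_d\ \mathbb E\,O_c(K_x,K_y)\le\mathbb E\,O_c(W_u,W_v).$$

*Here $x$ and $y$ arise from one sample of $\pi^d$ by writing $u$ and $v$, respectively, at the same $n$ uniformly random distinct positions.*

*Proof.* See Appendix A.1. □

Since $W$ is random, we need a single perturbation that works against every informative channel. An *attack* is a family of weights $k(a,b)\ge0$ on ordered pairs of distinct levels. Its *cost* is $\sum k(a,b)|a-b|$. We call it *$\psi$-revealing* if

$$\mathrm{Ent}(g)\le\sum_{a\ne b}k(a,b)\,\psi(g(a),g(b))\qquad\text{for all }g\ge0.$$

We use two families of convex, 1-homogeneous functions:

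$$\psi_\theta(a,b)=\frac{(1-\theta)a+\theta b-a^{1-\theta}b^\theta}{1-\theta},\qquad\gamma_\delta(a,b)=\frac{(a-b)^2}{|a-b|+\delta(a+b)}.$$

**Proposition 2.7.**

1. *There is a $\psi_{1/2}$-revealing attack of cost $I$.*
2. *For $\theta\in(0,1/2]$ there is a $\psi_\theta$-revealing attack of cost at most $A+10B/\theta$.*
3. *For every $\varepsilon>0$ there is a $\delta\in(0,1)$, independent of $\pi$, for which some $\gamma_\delta$-revealing attack has cost at most $(1+\varepsilon)A$.*

*Proof.* See Appendix A.2. □

**Proposition 2.8.** *For $\varepsilon,\delta\in(0,1)$ there is an $m_0>0$ with the following property. Let $m\le m_0$, and let $P,Q$ be the laws of Poisson processes with finite intensities that have densities $a,b$. If $\int\gamma_\delta(a,b)\ge(1+3\varepsilon)m$, then $\Delta_m(P,Q)\ge(1+\varepsilon)m$.*

*Proof.* See Appendix A.3. □

These tools give the main result.

**Theorem 2.9.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ such that (2) holds for all finitely supported $\pi$ and all $p\in(1/2,1)$. Moreover,*

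$$\mathcal E(\pi,p)\le I\ln\frac1{2-2p}\qquad\text{and}\qquad\mathcal E(\pi,p)\le\ln(2p)\Big(A+\frac{10B}{1-p}\Big).\tag{5}$$

*Proof.* The lower bound follows from Propositions 2.3 and 2.4.

*The random perturbation.* Fix $t>0$ and a $\psi$-revealing attack $k$ of cost $\kappa$. Put $N=t/\rho$ and $r=N\kappa+N^{2/3}$. Suppose $R^*(\rho)>r$. If this is impossible for all small $\rho$, then $\mathcal E\le t\kappa$.

Choose schemes of rate at least $\rho$ with $R_K(p)>r$ in infinitely many dimensions, and let $W$ be given by Theorem 2.6. Whenever $\|u-v\|_1\le r$, Proposition 2.5 applies to every pair $(K_x,K_y)$ in that theorem. By (4) and the reverse Fatou lemma, its three bounds also hold for $(W_u,W_v)$ in expectation over $W$.

Now draw the pairs $(u_j,v_j)$ from a Poisson process of intensity $Nk$. The distance $\|u-v\|_1$ has mean $N\kappa$ and variance at most $N\kappa$. It therefore exceeds $r$ with probability at most $\kappa N^{-1/3}$.

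For fixed $W$, mark each pair with the channel output on its first or on its second entry. This gives two Poisson processes $P_W,Q_W$ with intensities

$$Nk(a,b)g(a)W(dg)\qquad\text{and}\qquad Nk(a,b)g(b)W(dg).$$

The unmarked pairs have the same law under both. Thus each divergence of $(P_W,Q_W)$ is the average over $(u,v)$ of that of $(W_u,W_v)$. Consequently:

(∗) The bounds of Proposition 2.5 hold for $(P_W,Q_W)$ in expectation over $W$, up to an error of $2\kappa N^{-1/3}$.

This error vanishes as $\rho\to0$. On the other hand, $k$ is $\psi$-revealing, so $\psi$ of the two intensities integrates to at least $N\int\mathrm{Ent}\,dW\ge t$ almost surely.

*Explicit bounds.* For Poisson processes, $S_\theta=\exp(-(1-\theta)\int\psi_\theta)$. With the first attack of Proposition 2.7, (∗) fails for small $\rho$ whenever $t>\ln(1/(2\bar p))$. This gives the first bound in (5). With the second attack it fails whenever $t>t_\theta$, so

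$$\mathcal E\le t_\theta\,(A+10B/\theta).\tag{6}$$

The choice $\theta=\bar p$ gives the second bound in (5).

*Small margins.* Let $\varepsilon'\in(0,1)$. Use the third attack with parameter $\varepsilon'$, and take $t=(1+3\varepsilon')m$. For $m\le m_0$, Proposition 2.8 gives $\Delta_m(P_W,Q_W)\ge(1+\varepsilon')m$ almost surely. This contradicts (∗), so

$$\mathcal E\le(1+3\varepsilon')(1+\varepsilon')\,mA.$$

Since $\ln(2p)=\ln(1+m)\sim m$, there is a $p_0>1/2$, depending only on $\varepsilon$, such that $\mathcal E\le(1+\varepsilon)\ln(2p)A$ for all $p\le p_0$.

*Remaining margins.* Let $p>p_0$ and assume $\varepsilon\le1$. In (6) take $\theta=\varepsilon\ln(2p)/(2\ln(p/\bar p))\le1/2$. Then $t_\theta\le(1+\varepsilon)\ln(2p)$, and

$$\mathcal E\le(1+\varepsilon)\ln(2p)A+\frac{40}\varepsilon\ln(p/\bar p)\,B.$$

The ratio $\ln(p/\bar p)/z^2$ is bounded on $[p_0,1)$, which proves (2). □

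**Corollary 2.10** (of Theorem 2.9)**.** *The optimal gain over (1) satisfies the following.*

1. *As $p\to1/2$, $G(\pi,p)\to2A/I$ uniformly in $\pi$. The limit lies in $[1,2)$. It equals $1$ only if $\pi$ consists of two equally likely levels.*
2. *Fix $p$ and let the mass of one level tend to $1$. Then $G(\pi,p)\to\ln(2p)\big/\ln\frac1{3/2-p}>1$.*
3. *For all $\pi$ and $p$, $G(\pi,p)=\Theta(1+z^2B/I)$ with universal constants.*

*Shrinkage noise attains the limits in parts 1 and 2.*

*Proof.* We have $\varphi<H\le2\varphi$ on $(0,1)$, with equality only at $1/2$. Also $B\le I$. As $m\to0$, we have $\ln(2p)\sim m$, $\ln\frac1{3/2-p}\sim m/2$ and $z^2=O(m^2)$. Both logarithms are $\Theta(m)$ on the whole range. Parts 1 and 3 now follow from (2).

If one level has mass $1-s$, then $\min\{F,1-F\}\le s$ everywhere. Hence $B$ and $I-A$ are both at most $A/\ln(1/s)$, and (2) gives the limit in part 2. It exceeds $1$ because $2p(3/2-p)=1+m\bar p$. □

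### 2.5. Multiclass Classification

Let class $1$ have the largest smoothed probability and class $2$ the second largest. Apply Definition 1.1 to $(1+f_1-f_j)/2$ for each competitor $j$. Every scheme then certifies $R_K(p)$ with $p=(1+h_1-h_2)/2$. For uniform noise this recovers Corollary 2.14 of Voráček & Hein (2023). For shrinkage noise it gives the radius $\tau\ln(1+h_1-h_2)$.

Two classes are a special case, so Theorem 2.9 also limits all certificates that depend only on the margin $h_1-h_2$.

## 3. Numerical Comparison

The table evaluates our formulas. No networks were trained. Each entry is a radius divided by (1), at equal rate and in the strong-noise limit. "Grey" is the limit of many equally spaced, equally likely levels. "Sparse" is a binary pixel that equals $1$ with probability $0.01$.

| $p$ | $\to1/2$ | 0.55 | 0.75 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| Grey, shrinkage | 1.19 | 1.11 | 0.84 | 0.61 | 0.60 |
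| Grey, Brownian | 0 | 0.05 | 0.26 | 1.34 | 2.30 |
| Sparse, shrinkage | 1.64 | 1.53 | 1.16 | 0.83 | 0.82 |
| Sparse, Brownian | 0 | 0.03 | 0.14 | 0.71 | 1.22 |
| First bound in (5), any $\pi$ | 2 | 2.05 | 2.41 | 5.81 | 8.99 |

The limits $1.19$ and $1.64$ are optimal among all schemes. At intermediate $p$, uniform noise can be better than both constructions.

## 4. Conclusions

At a fixed information rate on i.i.d. pixels, certificate (1) can be improved by exactly the factor $2A/I$ in the small-margin limit. For sparse images, its term $\ln\frac1{3/2-p}$ can be replaced asymptotically by $\ln(2p)$ and by nothing larger. Gains beyond a constant factor require $p$ close to $1$, where Brownian noise has the optimal order.

Outside these two limits we have determined the optimum only up to a constant. The rate also measures what a scheme permits, rather than what a trained network achieves. Whether the new noises raise certified accuracy on natural images remains to be tested.

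## A. Proofs of Theorem 2.6 and Propositions 2.7 and 2.8

### A.1. Proof of Theorem 2.6

*The channel.* For $x\in\mathcal A^d$ and an output $\omega$, factor

$$\frac{dK_x}{d\bar K}(\omega)=\prod_{i=1}^dg_i^x(x_i).$$

Here $g_i^x\in\mathcal G$ is the density, relative to $\pi$, of $X_i$ given $Z=\omega$ and $X_{<i}=x_{<i}$. Set $g_i^x=1$ if that prefix has posterior probability zero. Let $W^x$ be the empirical measure of $g_1^x,\dots,g_d^x$. By compactness, we can pass to a subsequence along which $W^X$ converges in law to some $W$, under the joint law of $(X,Z)$.

Given $Z$ and $X_{<i}$, the pixel $X_i$ has law $g_i^X\pi$. Orthogonality of martingale differences gives, for bounded $\Gamma$,

$$\frac1d\sum_i\Gamma(g_i^X,X_i)-\int\sum_a\pi(a)g(a)\Gamma(g,a)\,W^X(dg)\to0\quad\text{in }L^2.\tag{7}$$

Take $\Gamma$ to be the indicator of a level $a$. The law of large numbers then gives $\int g(a)\,dW=1$, so $W$ is a pixel channel.

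Relation (7) also holds for $\Gamma(g,a)=\ln g(a)$, whose conditional second moment is bounded on $\mathcal G$. The rate assumption and the continuity of $\mathrm{Ent}$ then give $\int\mathrm{Ent}\,dW\ge\rho$ almost surely.

*Two limit laws.* Let $s=(s_1,\dots,s_n)$ be the random positions, and put

$$T^x=(W^x,g^x_{s_1},\dots,g^x_{s_n}).$$

Sampling the positions with replacement changes their law by $O(n^2/d)$. So (7), applied to each factor of a product of continuous test functions, shows that $(T^X,X_s)$ converges in law. The limit consists of $W$ and $n$ conditionally independent samples of $\pi(a)g(a)W(dg)$.

Condition on $X_s=u$, an event of fixed positive probability. It follows that $T^x$, with $\omega\sim K_x$, converges to the law $\mathbf P_u$ of $W$ together with a sample of $W_u$. Likewise $T^y$, with $\omega\sim K_y$, converges to $\mathbf P_v$.

*The two statistics agree on the overlap.* We use a Hellinger supermartingale, as in Kakutani's dichotomy. Fix $\omega$ and $s$, and let $\mathbb E'$ average over the common pixels outside $s$, which are i.i.d. with law $\pi$. Define

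$$e_i=\tfrac12\mathbb E_\pi\Big(\sqrt{g_i^x}-\sqrt{g_i^y}\Big)^2,\qquad M_i=\prod_{j\le i}c_j\sqrt{g_j^x(x_j)\,g_j^y(y_j)},$$

where $c_j=\pi_{\min}:=\min_a\pi(a)$ for $j\in s$, and $c_j=1$ otherwise.

For $i\notin s$, the conditional mean of $M_i$ given the earlier pixels is $M_{i-1}(1-e_i)$. For $i\in s$ we have $M_i\le M_{i-1}$, because $g\le1/\pi_{\min}$ on $\mathcal G$. Hence $D_i=\mathbb E'[M_{i-1}e_i]$ satisfies

$$\mathbb E'[M_de_i]\le D_i,\qquad\sum_{i\notin s}D_i\le1.\tag{8}$$

The quantity $D_{s_j}$ involves only pixels before position $s_j$. It is therefore unchanged if the $j$-th modification is omitted. Apply (8) to the other $n-1$ modifications and average over $s_j$. This shows that $D_{s_j}$ has mean at most $1/(d-n+1)$.

Let $\nu_d$ be the measure on $(s,x,\omega)$ obtained by drawing $(s,x)$ and giving $\omega$ the measure $\min(K_x,cK_y)$. The density of the latter relative to $\bar K$ is at most $\sqrt c\,\pi_{\min}^{-n}M_d$. Thus

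$$\int\Big(\frac1d\sum_ie_i+\sum_je_{s_j}\Big)d\nu_d=O(1/d).$$

So the distance between $T^x$ and $T^y$ tends to zero in $\nu_d$-measure, where empirical measures carry the Wasserstein metric.

*Conclusion.* Take a subsequence along which the mass of $\nu_d$, namely $\mathbb EO_c(K_x,K_y)$, tends to its limit superior. Along a further subsequence, the images of $\nu_d$ under $T^x$ and $T^y$ converge weakly to the same measure $\nu$. No mass is lost, because the space is compact. By construction, $\nu\le\mathbf P_u$ and $\nu\le c\mathbf P_v$. Its mass is therefore at most $O_c(\mathbf P_u,\mathbf P_v)=\mathbb EO_c(W_u,W_v)$. □

### A.2. Proof of Proposition 2.7

We work with quantiles. For an absolutely continuous measure $k$ on $[0,1]^2$, let its *flux* $J(s)$ be the mass of the pairs $(u,v)$ separated by $s$. Suppose that

$$\mathrm{Ent}(g)\le\int\psi(g(u),g(v))\,dk$$

for all nonnegative step functions $g$ on $[0,1]$. Push $k$ forward by the quantile function of $\pi$ and discard pairs of equal levels. The result is a $\psi$-revealing attack of cost $\int_0^1J(F(s))\,ds$. Its weights are finite if the cost is finite. So it suffices to construct such measures with small flux.

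**Part 1.** We prove

$$\mathrm{Ent}(g)\le\iint_{u<v}\frac{\big(\sqrt{g(u)}-\sqrt{g(v)}\big)^2}{v-u}\,du\,dv.\tag{9}$$

This is an interval counterpart of the logarithmic Sobolev inequality of Beckner (1997) on the sphere. The numerator is $\psi_{1/2}$, and the flux is $\int_0^s\int_s^1\frac{dv\,du}{v-u}=H(s)$, as required.

By continuity we may assume $g>0$. Put $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, and let $\hat g(v)$ be the mean of $g$ on $[0,v]$. Differentiating $\int_0^vg\ln g-v\hat g(v)\ln\hat g(v)$ gives

$$\mathrm{Ent}(g)=\int_0^1\mathrm{kl}(g(v),\hat g(v))\,dv.$$

For $c>-1$ and $w\in(0,1]$, minimizing a quadratic in $\sqrt b$ gives

$$\frac{(\sqrt a-\sqrt b)^2}w\ge\frac{ac}{1+cw}-cb.$$

Take $a=g(v)$, $b=g(v-vw)$ and $c=g(v)/\hat g(v)-1$, and integrate over $w$. The left side becomes the inner integral of (9). The right side becomes $\mathrm{kl}(g(v),\hat g(v))$. This proves (9).

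Now partition $[0,1]$ into intervals $C$, and let $\bar g$ replace $g$ by its mean $g_C$ on each of them. The chain rule for entropy and (9), rescaled to each interval, give

$$\mathrm{Ent}(g)\le\mathrm{Ent}(\bar g)+\int\psi_{1/2}(g(u),g(v))\,dk_0.\tag{10}$$

Here $k_0$ is the measure of (9) restricted to pairs in a common interval. Its flux at relative position $\xi$ in $C$ is $|C|H(\xi)$.

**Part 2.** Use the intervals $[2^{-j-1},2^{-j})$ for $j\ge1$ and their reflections about $1/2$. If $u\le1/2$ lies in $C$, then $u/2\le|C|\le u$.

The weighted AM–GM inequality gives $(1-2\theta)a+2\theta\sqrt{ab}\ge a^{1-\theta}b^\theta$. Hence $\psi_{1/2}\le\psi_\theta/\theta$, and the measure $k_0/\theta$ handles the last term of (10).

Normalize $\int g=1$. Then $\mathrm{Ent}(\bar g)=\sum_C|C|\,\mathrm{kl}(g_C,1)$ and $g_C\le1/|C|$. The functions $\mathrm{kl}(a,1)$ and $\psi_\theta(a,1)$ both vanish at $a=1$. Their derivatives have the same sign, with ratio

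$$\frac{\ln a}{1-a^{-\theta}}\le\frac1\theta+(\ln a)_+.$$

Therefore $\mathrm{kl}(g_C,1)\le\big(\frac1\theta+\ln\frac1{|C|}\big)\psi_\theta(g_C,1)$. By Jensen's inequality, $\mathrm{Ent}(\bar g)$ is handled by the measure $k_1$ with density $\frac1\theta+\ln\frac1{|C|}$ on $C\times[0,1]$.

For $s\le1/2$, the flux of $k_1+k_0/\theta$ is at most

$$\int_0^s\ln\frac2u\,du+2s\int_0^{1/2}\ln\frac2u\,du+\frac{(2+\ln2)s}\theta=\varphi(s)+(2+3\ln2)s+\frac{(2+\ln2)s}\theta.$$

Since $\theta\le1/2$, this is at most $\varphi(s)+5s/\theta\le\varphi(s)+10s(1-s)/\theta$. The case $s>1/2$ is symmetric.

**Part 3.** Use $n$ equal intervals, where $n\ge4$ is even. Normalize $\int g=1$ and let $g_1,\dots,g_n$ be the interval means. Put $\varphi_j=\varphi(j/n)$ and $D=\sum_{j<n}\varphi_j|g_{j+1}-g_j|$. We claim that

$$\mathrm{Ent}(\bar g)\le\min\{D,\ n^2D^2\}.\tag{11}$$

The functional $\mathrm{Ent}$ is subadditive. Decomposing $\bar g$ into level sets, and these into components, reduces the first bound to the indicator of an interval $[s,s']$. For such an indicator, concavity of $\eta$ and $\eta(1)=0$ give

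$$\eta(s'-s)\le\eta(s')+\eta(1-s)\le\varphi(s')+\varphi(s).$$

For the second bound, note that $\varphi_j\ge1/n$. Thus $\mathrm{Ent}(\bar g)\le\mathrm{Var}(\bar g)\le(\max_jg_j-\min_jg_j)^2\le n^2D^2$.

We also have $\sum_j\varphi_j(g_j+g_{j+1})\le n$. Cauchy–Schwarz and (11) now give

$$\sum_j\varphi_j\gamma_\delta(g_j,g_{j+1})\ge\frac{D^2}{D+\delta n}\ge\frac{\mathrm{Ent}(\bar g)}{1+\delta n^3}.$$

Let $k_2$ spread mass $\varphi_j$ uniformly over the product of intervals $j$ and $j+1$. By Jensen's inequality, (10) and $\psi_{1/2}\le(1+\delta)\gamma_\delta$, the measure $(1+\delta n^3)(k_0+k_2)$ is $\gamma_\delta$-revealing.

The flux of $k_2$ interpolates $\varphi$ linearly. It is at most $\varphi$, by concavity on each half of $[0,1]$. For $s\le1/n$, the flux of $k_0+k_2$ is

$$s\ln n+H(ns)/n\le\varphi(s)+s,$$

and the last interval is symmetric. Elsewhere the flux is at most $\varphi(s)+1/n$, and there $\varphi(s)\ge(\ln n)/n$. In all cases it is at most $(1+1/\ln n)\varphi(s)$. Choose first $n$ and then $\delta$ so that $(1+\delta n^3)(1+1/\ln n)\le1+\varepsilon$. □

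### A.3. Proof of Proposition 2.8

The integrand of $\Delta_m$ is convex and 1-homogeneous, so restricting or thinning both processes cannot increase $\Delta_m$. We may therefore assume $\int\gamma_\delta(a,b)=(1+3\varepsilon)m$.

Fix $\beta\in(0,1)$ with $\delta\varepsilon(4\beta^2)^{-1/3}\ge3$. Call a point *weak* if $|a-b|\le\beta(a+b)$ there, and *strong* otherwise. Implicit constants below depend only on $\varepsilon$ and $\delta$.

*Case 1: the strong points contribute at least $(1+2\varepsilon)m$ to $\int\gamma_\delta$.* Restrict both processes to the strong points. There $\gamma_\delta\ge(a+b)\beta^2/(\beta+\delta)$, so $\int(a+b)=O(m)$. Configurations with exactly one point have densities $ae^{-\int a}$ and $be^{-\int b}$. These configurations alone give

$$\Delta_m\ge\int|a-b|-O(m^2)\ge(1+2\varepsilon)m-O(m^2),$$

which suffices for small $m$.

*Case 2: the weak points contribute at least $\varepsilon m$.* Restrict both processes to the weak points. Then $\chi=\int(a-b)^2/(a+b)\ge\delta\varepsilon m$, and after thinning $\chi=\delta\varepsilon m$.

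Put $\xi=(b-a)/(a+b)$. Let $Y$ be the sum of $\xi$ over the observed points, minus $\int\xi a$. Its mean is $0$ under $P$ and $\chi$ under $Q$. Under either law, its cumulant of order $j\ge2$ has absolute value at most $\beta^{j-2}\chi$. Hence $\mathbb EY^4\le\beta^2\chi+O(\chi^2)\le2\beta^2\chi$ for small $m$. Hölder's inequality gives

$$\chi\le\int|Y|\,|dP-dQ|\le\|P-Q\|_1^{3/4}(4\beta^2\chi)^{1/4}.$$

Thus $\|P-Q\|_1\ge\chi(4\beta^2)^{-1/3}\ge3m$, and so $\Delta_m\ge\|P-Q\|_1-m\ge2m$. □
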